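# A short correctness proof of generalized variable elimination for influence diagrams

Claude

*Autonomous unpublished manuscript*

**Keywords:** Influence diagram; Variable elimination; Partially observable Markov decision process; Dynamic programming

**Abstract.** We give a short proof of Hansen's theorem that generalized variable elimination computes an optimal strategy and the maximum expected utility of an influence diagram. As in the original theorem, the variables have finitely many states, the decisions are totally ordered, nothing is forgotten, and the elimination order respects information precedence and causal precedence. The proof evaluates each utility potential against the unnormalized product of the current probability potentials, so that correctness reduces to one invariant. The only outside result it uses is that d-separation implies conditional independence.

## 1. Introduction

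An influence diagram [1] describes a sequence of decisions under uncertainty by a graph with local probability and reward tables. Traditional variable elimination [2,3] solves it by removing one variable at a time, starting with all of the unobserved variables. Removing these first can leave a table indexed by the entire history of the process.

Value iteration for partially observable Markov decision processes (POMDPs) avoids such tables by representing a value function as the maximum of finitely many linear functions of a belief state [4,5]. Hansen's *generalized variable elimination* [6] brings this representation to influence diagrams, so that a decision can be eliminated while unobserved variables remain. The algorithm grew out of a related node-removal method [7]. It is also developed in Shi's dissertation [8], and it has since been used to construct strategy graphs [9].

The main theorem of [6], Theorem 7, says that this algorithm finds an optimal strategy and its value. Its proof draws on six earlier theorems. Five treat the operations on potentials as operations on functions of belief states, and the sixth determines which potentials an elimination affects.

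In this paper, we prove the theorem from one invariant. We evaluate every utility potential against the product of the current probability potentials, without normalizing, and show that the sum of these values is always the partly evaluated equation for maximum expected utility. Multiplication by a conditional probability then just moves a factor from one side of an inner product to the other. One calculation serves for decisions, observed chance variables and unobserved variables. The proof covers the algorithm as published, including pruning, the d-connection test and zero probabilities, and it uses none of the results of [6].

Section 2 states the model and the algorithm. Section 3 gives four identities for potentials, and Section 4 proves the theorem. Section 5 applies the invariant to diagrams with missing priors, where correlated beliefs need a proviso, and to the interpretation of the algorithm as value iteration at reachable belief states. Section 6 compares the proof with earlier work.

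## 2. Background

In this section, we fix notation and describe the algorithm.

### 2.1. Influence diagram

**Model.** An influence diagram is a directed acyclic graph on chance variables, decision variables $D_1,\dots,D_n$, and reward nodes, which are leaves. Each variable $V$ has a finite state space $sp(V)$. Each chance variable $C$ has a distribution $P(C\mid pa(C))$, and each reward node has a real function $R$ of its parents. We put
$$p_0=\prod_C P(C\mid pa(C)),\qquad r=\sum_R R .$$

The chance variables are partitioned into $\mathbf Y_1,\dots,\mathbf Y_n,\mathbf X$. Those in $\mathbf Y_i$ are first seen just before $D_i$, and those in $\mathbf X$ are never seen. We call the members of $\mathbf X$ *unobserved* and all other variables, decisions included, *observed*. Nothing is forgotten, so $D_i$ is chosen with knowledge of
$$Pred(D_i)=\mathbf Y_1\cup\{D_1\}\cup\dots\cup\{D_{i-1}\}\cup\mathbf Y_i .$$
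A strategy $\Delta$ consists of policies $\delta_i:sp(Pred(D_i))\to sp(D_i)$. Its expected utility is the following sum over the configurations of all variables:
$$EU(\Delta)=\sum p_0\, r\prod_{i=1}^n \mathbb 1\big[D_i=\delta_i(Pred(D_i))\big]. \tag{1}$$
The maximum of (1) over strategies is denoted $MEU$.

**Associated Bayesian network.** Delete the reward nodes and the arcs into decisions, and give each decision a uniform distribution, a familiar device [10,11]. The result is a Bayesian network with graph $G^\circ$ and joint distribution $P=p_0/\prod_i|sp(D_i)|$. We write $P_{\mathbf S}$ for its marginal on a set $\mathbf S$.

A set $\mathbf Z$ *blocks* a path in $G^\circ$ if the path has an interior non-collider in $\mathbf Z$, or a collider that is outside $\mathbf Z$ and has no descendant in $\mathbf Z$. Two sets are *d-separated* by $\mathbf Z$ if it blocks every path between them. We use the following standard result [12]: *if $\mathbf A,\mathbf B,\mathbf Z$ are disjoint and $\mathbf Z$ d-separates $\mathbf A$ from $\mathbf B$, then $\mathbf A$ and $\mathbf B$ are conditionally independent given $\mathbf Z$ under $P$.*

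### 2.2. Elimination order and the MEU equation

**Definition 1.** An ordering $V_1,\dots,V_N$ of the variables is *consistent* if

- (O1) it lists the observed variables in the reverse of the partial order $\mathbf Y_1\prec D_1\prec\dots\prec\mathbf Y_n\prec D_n$, and
- (O2) it lists each decision after all of its descendants in $G^\circ$.

These are the information and causal precedence constraints of [6, Section 4.1]. Fix a consistent order and let $\mathbf S_k=\{V_{k+1},\dots,V_N\}$. By (O1), if $V_k=D_i$, the observed variables of $\mathbf S_k$ are exactly $Pred(D_i)$.

Let $\operatorname{op}_V$ be $\max_V$ if $V$ is a decision, $\sum_V$ if $V$ is an observed chance variable, and the identity if $V$ is unobserved. Define a function $W_k$ of the observed variables of $\mathbf S_k$ by
$$W_0=\sum_{\mathbf X}p_0\,r,\qquad W_k=\operatorname{op}_{V_k}W_{k-1}. \tag{2}$$
The next lemma is the classical MEU equation [2,3].

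**Lemma 1.** *We have $W_N=MEU$. A strategy is optimal if, whenever $V_k=D_i$, the action $\delta_i(\mathbf z)$ maximizes $W_{k-1}(\mathbf z,\cdot)$ for every $\mathbf z$.*

**Proof.** In (1), sum out $\mathbf X$ and then the observed variables in elimination order. By (O1), the indicator for $D_i$ involves no variable summed out before $D_i$, and summing over $D_i$ substitutes $\delta_i(\mathbf z)$ for it. So $EU(\Delta)$ is given by (2) with substitutions in place of maxima. All steps are monotone. Hence $EU(\Delta)\le W_N$, with equality if every substitution attains the maximum. □

### 2.3. Potentials

A *probability potential* is a nonnegative function of some variables. A *utility potential* $\psi$ has a domain made up of observed variables $\mathbf H$ and unobserved variables $\mathbf U$. It assigns to each configuration $\mathbf h$ a finite nonempty set $\psi[\mathbf h]$ of real functions of $\mathbf U$. Its value at a *belief state* $b$, that is, a distribution on $sp(\mathbf U)$, is
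$$\psi(\mathbf h,b)=\max_{\gamma\in\psi[\mathbf h]}\sum_{\mathbf u}b(\mathbf u)\gamma(\mathbf u).$$
We call $\psi$ *ordinary* if all of its sets are singletons, as is the case for a reward function. Any potential extends to a larger domain by ignoring the extra variables.

Addition, and multiplication by a probability potential $\phi$, are defined by
$$(\psi_1+\psi_2)[\mathbf h]=\{\gamma_1+\gamma_2:\gamma_j\in\psi_j[\mathbf h]\},\qquad (\phi\psi)[\mathbf h]=\{\phi(\mathbf h,\cdot)\gamma:\gamma\in\psi[\mathbf h]\}.$$
Elimination of a variable $V$ is defined by
$$\psi^{-V}[\mathbf h]=\begin{cases}\bigcup_v\psi[\mathbf h,v]&\text{if $V$ is a decision,}\\[2pt] \{\sum_v\gamma_v:\gamma_v\in\psi[\mathbf h,v]\text{ for each }v\}&\text{if $V$ is an observed chance variable,}\\[2pt] \{\sum_v\gamma(v,\cdot):\gamma\in\psi[\mathbf h]\}&\text{if $V$ is unobserved.}\end{cases}$$
*Pruning* replaces the sets by subsets without changing any value $\psi(\mathbf h,b)$. When $\mathbf U$ is empty, the sets consist of numbers and pruning keeps the largest. These definitions therefore include the traditional operations as well as the generalized ones of [6, Section 3].

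### 2.4. Generalized variable elimination

**Algorithm 1** ([6, Algorithm 2]). Let $\Phi$ hold the conditional distributions and $\Psi$ the reward functions. For $k=1,\dots,N$, let $V=V_k$, let $\mathbf Z$ be the set of observed variables in $\mathbf S_k$, and do the following.

1. Let $\phi_V$ be the product of the members of $\Phi$ with $V$ in their domain. If $V$ is a chance variable, replace them by $\phi'=\sum_V\phi_V$ and put $q=\phi_V/\phi'$, where $0/0=0$. If $V$ is a decision, replace them by $\max_V\phi_V$ and put $q=1$.
2. Select a subcollection $\Psi_V$ of $\Psi$ that includes every potential with $V$ in its domain. If $V$ is an observed chance variable, it must also include every non-ordinary potential whose unobserved variables are not d-separated from $V$ by $\mathbf Z$.
3. Let $\psi_V$ be the sum of $\Psi_V$, an empty sum being zero. Replace $\Psi_V$ by $\psi'=(q\,\psi_V)^{-V}$. Pruning is allowed after any operation.
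4. If $V$ is a decision, label each $\gamma\in\psi'[\mathbf z]$ with an action $d$ such that $\gamma\in\psi_V[\mathbf z,d]$. At $\mathbf z$, the policy for $V$ takes the label of a $\gamma$ that attains $\psi'(\mathbf z,b)$, where $b=P(\cdot\mid\mathbf z)$ is the posterior belief. If $P(\mathbf z)=0$, it takes any action.

At the end, the members of $\Psi$ have empty domains and prune to numbers. Return their sum and the policies.

The algorithm in [6] selects the relevant potentials and no others. We allow Step 2 to select more, since the proof is the same.

## 3. Weighted values of potentials

In this section, we evaluate a utility potential against an arbitrary nonnegative weight, in place of a belief state.

**Definition 2.** Let $\mathbf S$ contain the domain of $\psi$, and let $w\ge0$ be a function on $sp(\mathbf S)$. Write a configuration of $\mathbf S$ as $(\mathbf z,\mathbf x)$, where $\mathbf z$ is its observed part and $\mathbf x$ its unobserved part. The *weighted value* of $\psi$ is the function
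$$\langle w,\psi\rangle_{\mathbf S}(\mathbf z)=\max_{\gamma\in\psi[\mathbf z]}\sum_{\mathbf x}w(\mathbf z,\mathbf x)\gamma(\mathbf x).$$

**Lemma 2.** *For every $w\ge 0$:*

- (a) *pruning $\psi$ does not change $\langle w,\psi\rangle_{\mathbf S}$;*
- (b) $\langle w,\psi_1+\psi_2\rangle_{\mathbf S}=\langle w,\psi_1\rangle_{\mathbf S}+\langle w,\psi_2\rangle_{\mathbf S}$;
- (c) $\langle w,\phi\psi\rangle_{\mathbf S}=\langle w\phi,\psi\rangle_{\mathbf S}$;
- (d) *if $w$ does not depend on $V\in\mathbf S$, then* $\langle w,\psi^{-V}\rangle_{\mathbf S\setminus\{V\}}=\operatorname{op}_V\langle w,\psi\rangle_{\mathbf S}$.

**Proof.** For (a), the marginal of $w(\mathbf z,\cdot)$ on the unobserved variables of $\psi$ has the form $mb$, where $m\ge0$ and $b$ is a belief state. The weighted value is then $m\,\psi(\mathbf z,b)$. For (b), the two summands are chosen independently, so the maximum of the sum is the sum of the maxima. In (c), both sides are the maximum of $\sum_{\mathbf x}w\phi\gamma$.

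For (d), if $V$ is a decision, a maximum over a union is the maximum of the separate maxima. If $V$ is an observed chance variable, the $\gamma_v$ are chosen independently, as in (b). If $V$ is unobserved, both sides are the maximum of the same double sum over $V$ and the other unobserved variables. □

By (a), pruning may be inserted anywhere in a calculation with weighted values, so we do not mention it again.

## 4. Correctness

We now take as the weight the product $p_k$ of the members of $\Phi$ after $k$ steps, viewed as a function on $sp(\mathbf S_k)$. When discussing step $k$, we abbreviate
$$V=V_k,\qquad \mathbf S=\mathbf S_{k-1},\qquad \mathbf S'=\mathbf S_k,\qquad p=p_{k-1},\qquad p'=p_k .$$

### 4.1. Probability potentials

**Lemma 3.** *We have $p_k=c_kP_{\mathbf S_k}$, where $c_k$ is the product of $|sp(D)|$ over the decisions $D$ in $\mathbf S_k$. At every step,*
$$p=p'q,\qquad\text{and}\qquad p'=\sum_Vp\ \text{ if $V$ is a chance variable.} \tag{3}$$

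**Proof.** The first claim holds for $k=0$, and we proceed by induction. Write $p=f\phi_V$, where $f\ge0$ does not depend on $V$.

If $V$ is a chance variable, then $p'=f\phi'=\sum_Vp=c_kP_{\mathbf S'}$. Also $\phi_V=\phi'q$ everywhere, because $\phi'=0$ forces $\phi_V=0$. So $p=p'q$.

If $V$ is a decision, it has no parents in $G^\circ$, and by (O2) it has no descendants in $\mathbf S'$. Every path from $V$ to $\mathbf S'$ therefore has a collider, and the empty set d-separates them. Hence $P_{\mathbf S}=P_{\mathbf S'}/|sp(V)|$, so $p=c_kP_{\mathbf S'}$ does not depend on $V$. It follows that $p'=f\max_V\phi_V=\max_Vp=p$. □

### 4.2. The invariant

**Lemma 4.** *After $k$ steps of Algorithm 1,*
$$W_k=\sum_{\psi\in\Psi}\langle p_k,\psi\rangle_{\mathbf S_k}. \tag{4}$$

**Proof.** For $k=0$, all potentials are ordinary and (4) is the definition of $W_0$. For step $k$, with $\psi$ ranging over the potentials that are not selected, we show that
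$$W_k=\operatorname{op}_V\Big(\langle p,\psi_V\rangle_{\mathbf S}+\sum_\psi\langle p,\psi\rangle_{\mathbf S}\Big) \tag{5}$$
$$\phantom{W_k}=\operatorname{op}_V\langle p,\psi_V\rangle_{\mathbf S}+\sum_\psi\operatorname{op}_V\langle p,\psi\rangle_{\mathbf S} \tag{6}$$
$$\phantom{W_k}=\langle p',\psi'\rangle_{\mathbf S'}+\sum_\psi\langle p',\psi\rangle_{\mathbf S'}. \tag{7}$$

Equation (5) is the induction hypothesis together with Lemma 2(b). Equation (6) is clear when $V$ is a chance variable. When $V$ is a decision, it holds because $p=p'$ and the unselected potentials do not depend on $V$, so their terms are constant in $V$.

We check (7) term by term. For the first term, $p=p'q$ and Lemma 2(c,d) give
$$\operatorname{op}_V\langle p,\psi_V\rangle_{\mathbf S}=\operatorname{op}_V\langle p',q\psi_V\rangle_{\mathbf S}=\langle p',\psi'\rangle_{\mathbf S'}. \tag{8}$$

Now let $\psi$ be unselected, so that $V$ is not in its domain. If $V$ is a decision, its terms in (6) and (7) agree because $p=p'$. If $V$ is unobserved, they agree because summing over $V$ turns $p$ into $p'$. If $V$ is an observed chance variable, we need
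$$\sum_v\max_{\gamma\in\psi[\mathbf z]}\sum_{\mathbf x}p(\mathbf z,v,\mathbf x)\gamma(\mathbf x)=\max_{\gamma\in\psi[\mathbf z]}\sum_v\sum_{\mathbf x}p(\mathbf z,v,\mathbf x)\gamma(\mathbf x),$$
and this holds if one $\gamma$ is best for every $v$. That is trivially so if $\psi$ is ordinary, or if $P(\mathbf z)=0$, in which case every sum vanishes. Otherwise, by Step 2, the unobserved variables of $\psi$ are independent of $V$ given $\mathbf Z$. Lemma 3 then gives
$$\sum_{\mathbf x}p(\mathbf z,v,\mathbf x)\gamma(\mathbf x)=P(v\mid\mathbf z)\sum_{\mathbf x}p'(\mathbf z,\mathbf x)\gamma(\mathbf x),$$
so a $\gamma$ that maximizes the last sum is best for every $v$. □

### 4.3. Optimal value and strategy

**Theorem 1** (Hansen [6, Theorem 7]). *For every influence diagram as in Section 2.1 and every consistent elimination order, Algorithm 1 returns $MEU$ and an optimal strategy.*

**Proof.** Since $\mathbf S_N$ is empty, $p_N=1$. By Lemma 4 the returned number is $W_N$, which is $MEU$ by Lemma 1.

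Let $V=V_k$ be a decision, and let its policy choose $d$ at $\mathbf z$. By Lemma 1, it suffices to show that $d$ maximizes $W_{k-1}(\mathbf z,\cdot)$. If $P(\mathbf z)=0$, this function is zero by (4). Otherwise $p'(\mathbf z,\cdot)$ is proportional to $P(\cdot\mid\mathbf z)$, so the $\gamma$ chosen in Step 4 attains $\langle p',\psi'\rangle_{\mathbf S'}(\mathbf z)$. Using $\gamma\in\psi_V[\mathbf z,d]$, the equality $p=p'$, and (8), we get
$$\langle p,\psi_V\rangle_{\mathbf S}(\mathbf z,d)\ \ge\ \sum_{\mathbf x}p'(\mathbf z,\mathbf x)\gamma(\mathbf x)\ =\ \langle p',\psi'\rangle_{\mathbf S'}(\mathbf z)\ =\ \max_{d'}\langle p,\psi_V\rangle_{\mathbf S}(\mathbf z,d').$$
The other terms of $W_{k-1}$ in (5) do not depend on the action. □

**Example: Oil wildcatter.** In the example of [6, Section 4.3], eliminating the drilling decision first gives the set $\{(0,0,0),(-70,50,200)\}$ over the three unobserved states of the well. If the test is performed, its three results carry the weights $(.05,.09,.10)$, $(.15,.12,.08)$ and $(.30,.09,.02)$. The weighted values are $21$, $11.5$ and $0$, with sum $32.5$.

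Once the test result is eliminated, the weight is $(.5,.3,.2)$ and the best vector is $(-28,35,180)$. The weighted value is again $32.5$, as (8) requires. Subtracting the test cost of $10$ gives the maximum expected utility, $22.5$.

## 5. Generalized influence diagrams and value iteration

In this section, we apply the invariant to two further claims of [6]. Each needs a qualification that is not stated there. Neither qualification affects Theorem 1.

### 5.1. Variables without prior distributions

Section 4.4 of [6] allows a set $\mathbf Q$ of parentless chance variables to have no priors. These variables are never eliminated. For all others to be eliminated, (O1) requires $\mathbf Q\subseteq\mathbf Y_1\cup\mathbf X$.

**Corollary 1.** *Run Algorithm 1 on a consistent order that ends with $\mathbf Q$, and stop when only $\mathbf Q$ remains. Let $\mathbf z$ be a state of the observed members of $\mathbf Q$, and let $b$ be a product distribution on its unobserved members. For this initial condition, the policies are optimal and $MEU=\sum_{\psi\in\Psi}\psi(\mathbf z,b)$. The same holds for every joint distribution $b$ if d-separation is tested after joining the unobserved members of $\mathbf Q$ pairwise by arcs, without creating a cycle.*

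**Proof.** Complete the diagram with point masses at $\mathbf z$ and with the factors of $b$, using the chain rule along any added arcs. These factors involve only $\mathbf Q$, so the run never touches them. It is therefore the beginning of a run on the completed diagram, and Theorem 1 applies to its policies. When the run stops, $p_k$ is the supplied prior. By (4), $W_k$ equals $\sum_\psi\psi(\mathbf z,b)$ at $\mathbf z$ and vanishes elsewhere. The remaining steps of (2) only sum this function. □

**Example.** The added arcs are needed. Let $\mathbf Q$ consist of unobserved bits $X_1$ and $X_2$. Let $Y$ be a copy of $X_1$ that is seen before a decision $D$ with reward $\mathbb 1[D=X_2]$. Without an arc between the bits, the potential on $X_2$ is not selected when $Y$ is eliminated. At the belief that is uniform on $X_1=X_2$, the result is $1/2$, but the optimum is $1$.

### 5.2. Variable elimination as value iteration

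Let $q_k$ be the factor $q$ of step $k$. Define a process with stages $k=N,\dots,1,0$, whose state at stage $k$ is a configuration of $\mathbf S_k$. Only the observed part of the state is visible. At stage $k\ge1$, the state is extended by a value of $V_k$, which is chosen if $V_k$ is a decision and is drawn from $q_k$ otherwise. The reward $r$ is paid at stage $0$.

Call a state *possible* if $p_k>0$ there. At such a state, (3) shows that $q_k$ is a distribution when $V_k$ is a chance variable. At other states, we use any distribution. This process is a mixed-observable Markov decision process (MDP).

**Corollary 2** (cf. [6, Theorem 8]). *The process has the same strategies and expected utilities as the influence diagram. After $k$ elimination steps, $\sum_{\psi\in\Psi}\psi(\mathbf z,b)$ is its optimal value at stage $k$, for every reachable pair of observed state $\mathbf z$ and belief $b$. If Step 2 selects all non-ordinary potentials at every observed chance variable, this holds for every $(\mathbf z,b)$ supported on possible states.*

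**Proof.** By (3), $p_k=q_{k+1}\cdots q_N$. By (O1), $D_i$ is chosen when exactly $Pred(D_i)$ has been seen. This proves the first claim.

Given $(\mathbf z,b)$, let $w_k$ equal $b$ at $\mathbf z$ and zero elsewhere, and put $w_{j-1}=w_jq_j$. By the argument of Lemma 1, the optimal value from $(\mathbf z,b)$ is the number $W_k(\mathbf z)$ obtained from (2) with $w_0$ in place of $p_0$.

If $(\mathbf z,b)$ is reachable, then $b=p_k(\mathbf z,\cdot)/m$ for some $m>0$. So $w_0=p_0/m$ on the configurations that extend $\mathbf z$, and the second claim is (4) divided by $m$.

For the last claim, the $w_j$ vanish outside the possible states, so they satisfy (3). The proof of Lemma 4 uses no other property of the weights except in the d-separation case, which now does not arise. Hence (4) holds for the $w_j$. □

Each elimination step thus turns the value function of one stage into that of the preceding stage, which is value iteration. Under a traditional order, the unobserved variables are generated last. Folding those stages into an expected final reward leaves a completely observable MDP, as in [6, Corollary 2]. The example of Section 5.1, with independent uniform priors, shows that reachability cannot be dropped in general from the second claim.

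## 6. Discussion

### 6.1. Relation to earlier proofs

The algorithm and the theorem are Hansen's. Our comparison is with the proof in [6], as we have not examined the treatments in [8,9] in detail. Lemma 2 does the work of Lemma 1, Theorems 1–5 and Corollary 1 of [6]. The last paragraph of the proof of Lemma 4 supplies the part of Theorem 6 that correctness requires.

The saving comes from the choice of what each step preserves. In [6], the operations are justified by identities between functions of a normalized belief. Summing out an unobserved variable then needs a special definition, and multiplication does not fit. Theorem 2 of [6] equates the value of a product with the product of the values, but for $\gamma_1=\gamma_2=(1,0)$ and a uniform belief these are $1/2$ and $1/4$. The algorithm's multiplication is nevertheless correct, and Lemma 2(c) is the identity it satisfies.

The ingredients of our proof are classical. Jensen, Jensen and Dittmer [3] justify traditional elimination by tracking the product of the probability and utility potentials, using one marginalization operator for both kinds of variable. They also state the fact about decisions that appears in Lemma 3. Equation (4) extends their invariant to sets of linear functions.

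Cancelling the Bayes normalizer is a standard step in POMDP theory [4,13]. The weighted value is a support function, whose behavior under sums and unions is well known [14]. Elimination with pruned sets of valuations has been analyzed for limited-memory influence diagrams [15] and for partially ordered utilities [16]. What we add is the invariant (4) and the observation that it accounts for every step of Hansen's algorithm, including the potentials it leaves alone.

### 6.2. Two points in the statement of the algorithm

**Information precedence.** Condition (O1) is Equation (103) of [6], and it is needed in addition to Definition 7 there. Let a fair bit $Y$ be seen only between $D_1$ and $D_2$, with reward $\mathbb 1[D_1=Y]$. The order $D_2,D_1,Y$ satisfies that definition, but it returns $1$ instead of $1/2$.

**The conditioning set.** The pseudocode of [6] does not name the conditioning set of its d-connection test. We use the other observed variables that remain, since these determine the current belief. An unconditional test would fail. Let $X$ and $Y$ be independent fair bits, and let $Y'$ be their sum modulo two. Suppose $Y$ and $Y'$ are seen before a decision $D$ with reward $\mathbb 1[D=X]$. In the order $D,Y,Y',X$, an unconditional test leaves out the potential on $X$ when $Y$ is eliminated, and it returns $1/2$ instead of $1$. Any test that selects at least the potentials required by Step 2 is covered by Theorem 1.

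## References

[1] R. Howard, J. Matheson, Influence diagrams, in: Readings on the Principles and Applications of Decision Analysis, vol. II, Strategic Decisions Group, 1981, pp. 719–762.

[2] F.V. Jensen, T. Nielsen, Bayesian Networks and Decision Graphs, 2nd edition, Springer, 2007.

[3] F. Jensen, F.V. Jensen, S. Dittmer, From influence diagrams to junction trees, in: Proc. of 10th Conf. on Uncertainty in Artificial Intelligence, 1994, pp. 367–373.

[4] R. Smallwood, E. Sondik, The optimal control of partially observable Markov processes over a finite horizon, Oper. Res. 21 (1973) 1071–1088.

[5] A. Cassandra, M. Littman, N. Zhang, Incremental pruning: a simple, fast, exact method for partially observable Markov decision processes, in: Proc. of 13th Conf. on Uncertainty in Artificial Intelligence, 1997, pp. 54–61.

[6] E. Hansen, An integrated approach to solving influence diagrams and finite-horizon partially observable decision processes, Artif. Intell. 294 (2021) 103431.

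[7] E. Hansen, J. Shi, A. Khaled, A POMDP approach to influence diagram evaluation, in: Proc. of 25th International Joint Conf. on Artificial Intelligence, 2016, pp. 3124–3132.

[8] J. Shi, A framework for integrating influence diagrams and POMDPs, Ph.D. thesis, Mississippi State University, 2018.

[9] E. Hansen, J. Shi, J. Kastrantas, Strategy graphs for influence diagrams, J. Artif. Intell. Res. 75 (2022) 1177–1221.

[10] G. Cooper, A method for using belief networks as influence diagrams, in: Proc. of 4th Workshop on Uncertainty in Artificial Intelligence, 1988.

[11] R. Shachter, M. Peot, Decision making using probabilistic inference methods, in: Proc. of 8th Conf. on Uncertainty in Artificial Intelligence, 1992, pp. 276–283.

[12] D. Geiger, T. Verma, J. Pearl, Identifying independence in Bayesian networks, Networks 20 (1990) 507–534.

[13] K. Åström, Optimal control of Markov processes with incomplete state information II. The convexity of the loss function, J. Math. Anal. Appl. 26 (1969) 403–406.

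[14] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[15] D. Mauá, C. de Campos, M. Zaffalon, Solving limited memory influence diagrams, J. Artif. Intell. Res. 44 (2012) 97–140.

[16] N. Wilson, R. Marinescu, An axiomatic framework for influence diagram computation with partially ordered preferences, Int. J. Approx. Reason. 125 (2020) 73–117.
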